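# Two-sided Wasserstein stability of the Haar vectorization of persistence barcodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Hu, Zhou and Lin represent a barcode by a vector $v$ of $N^2$ Haar coefficients of its extended rank function. For barcodes in $[0,1]$ with at most $L$ bars and 1-Wasserstein distance $W_1\le1$, they proved $\|v-v'\|_2^2\le 3\cdot2^{2L+1}W_1$. For the dyadic resolutions $N\ge2$ of their algorithm, we prove $\|v-v'\|_2\le2\sqrt{N+2}\,W_1$ for all finite barcodes in $[0,1]$, and we show that this constant is exact. We then determine how far apart two such barcodes with at most $L$ bars can be in $W_q$ when their vectors are within $\varepsilon$. The answer holds for all $\varepsilon$, $L$ and dyadic $N$, up to factors depending only on $q$, for every $q\in[1,\infty]$ except $q=3/2$, where a logarithmic gap remains. In particular $W_1\lesssim L/N+\sqrt L\,\varepsilon$. For the bottleneck distance, above the resolution $1/N$, the optimal exponent of $\varepsilon\le1$ passes from $1$ to $2/3$ to $1/2$ as $L$ grows.

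**Keywords:** Computational Topology, Persistent Homology, Rank Function, Haar Basis, Inverse Stability

## 1. Introduction

Persistent homology records the scales at which the components, loops and voids of an object appear and disappear. The record is a barcode, a finite multiset of intervals, and barcodes are compared by the Wasserstein distances $W_q$. Most classifiers need vectors of a fixed length, so a barcode must be vectorized before use.

Dong, Hu, Zhou and Lin [1] do this by expanding the persistence rank function (PRF) in a Haar basis. They apply the resulting feature vector $v\in\mathbb R^{N^2}$ to porous structures. Their main theorem concerns barcodes in $[0,B]$ with at most $L$ bars and $W_1\le1$, and states that
$$\|v-v'\|_2^2\le2^{2L+1}(2B+1)W_1. \tag{1}$$

This leaves two questions. The first is the true size of the perturbation, since (1) has Hölder exponent $1/2$ and a constant exponential in $L$. The second is whether close vectors come from close barcodes. Classification depends on this converse, about which (1) says nothing.

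**Our contribution:** We answer both questions for the unmodified vector of [1], with $N=2^n\ge2$ and the domain scaled to $B=1$.

- The feature vector is Lipschitz for $W_1$, with exact constant $2\sqrt{N+2}$. No bound on the number of bars or on the perturbation is needed (Theorem 4.1). At the resolution $N=32$ used in [1], the constant is below $11.7$. The same theorem gives a $W_2$ bound that is free of $L$ and is attained.
- For at most $L$ bars, we determine the modulus of continuity for every $W_q$, up to absolute constants (Corollary 1).
- Our main result determines the inverse modulus, uniformly in $L$, $N$ and the distance between the vectors (Theorem 4.2). The upper and lower bounds match up to factors depending on $q$, except for a factor $(\log 2L)^{2/3}$ at $q=3/2$.

The difficulty in the inverse problem is that truncating the Haar series destroys the integrality of the PRF. We measure how much integrality survives at each scale. Barcodes arranged on interlocking combs then show that the remaining loss really occurs.

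## 2. Related Work

We first review upper bounds, then lower bounds, and then the origin of the tools used in the proofs.

**Stability of rank functions:** Skraba and Turner [2] showed that the full rank function, in an exponentially weighted $L^p$ norm, is Lipschitz for $W_q$ only when $p=q=1$. The closest improvement of (1) known to us is due to Wang et al. [3, Theorem 12]. For $W_1\le1$, they bound the $L^2$ distance of rank functions by a multiple of $W_1^{1/2}$, with a constant of order $\sqrt L$ on a fixed domain. Bessel's inequality transfers this to the feature vector. Part (iii) of Theorem 4.1 is a simple variant of their estimate, included because Corollary 1 needs it.

For additive representations in general, Divol and Lacombe [4] characterize continuity in $W_q$, and Divol and Polonik [5] give bounds involving total persistence. The qualitative threshold $q=2$ in Theorem 4.1 agrees with that theory. Reducing a $W_1$ Lipschitz constant to single bars is also standard [2, 4].

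**Lower bounds for vectorizations:** Carrière and Bauer [6] ruled out bi-Lipschitz embeddings into finite-dimensional spaces, even for a bounded number of bars. Lower bounds are known for representations designed to have them. These include the sliced Wasserstein distance [7], the embeddings of Bate and Garcia Pulido [8] and of Mitra and Virk [9], and persistence spheres [10].

Nearest to our work are the multiscale hat functions of Bagchi et al. [11]. A finite family of these controls $W_1$, up to a resolution term, through the $\ell_1$ norm of the coordinates. All these results concern other maps, and we do not claim that the Haar vector has smaller distortion. We know of no earlier inverse bound for the vector of [1].

**Tools:** Decomposing a transport potential into scales goes back at least to Shirdhonkar and Jacobs [12], and averaging over shifted boxes is familiar from Indyk and Thaper [13]. For $W_1$, the observation that integrality bounds the amplitude of a potential appears in [11, Lemma 3.3]. Control of $W_2^2$ by test functions with bounded Hessian is Rio's inequality, extended to all dimensions by Bołbotowski and Bouchitté [14]. We obtain our test functions from a version of Ilmanen's insertion lemma; see [15], and [16] for general moduli. The forms needed here are proved in the appendices.

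## 3. Haar Vectorization of a Barcode

This section recalls the construction of [1] and rewrites it in terms of cell averages.

### 3.1. The Extended PRF

A barcode $D$ is a finite multiset of bars $x=(b,d)$ with $0\le b<d\le1$. We also regard a bar as a point of the plane. The extended PRF of $D$ is
$$\widetilde r_D=\sum_{(b,d)\in D}\mathbf 1_{[b,d]}\otimes\mathbf 1_{[b,d]}\in L^2([0,1]^2).$$

Taking $B=1$ loses nothing. With Haar functions orthonormal on $[0,B]^2$, a dilation multiplies the feature vector and all Wasserstein distances by the same factor.

### 3.2. The Feature Vector

Throughout, $N=2^n\ge2$ and $h=1/N$. The feature vector $v(D)$ lists the coefficients of $\widetilde r_D$ in the $N^2$ tensor products of the first $N$ Haar functions.

Divide $[0,1]$ into cells $[ih,(i+1)h)$, the last one closed, and let $C(s)$ be the cell containing $s$. The first $N$ Haar functions are an orthonormal basis of the functions that are constant on cells. Let $P$ denote averaging on cells, and put
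$$a_x=P\mathbf 1_{[b,d]},\qquad F_D=\sum_{x\in D}a_x\otimes a_x .$$
Then $F_D$ is the orthogonal projection of $\widetilde r_D$ onto the span of the retained functions. Writing $v=v(D)$ and $v'=v(D')$, we have
$$\|v-v'\|_2=\|F_D-F_{D'}\|_2\le\|\widetilde r_D-\widetilde r_{D'}\|_2. \tag{2}$$

## 4. Theoretical Guarantee: Two-Sided Stability

We fix the distances and then state the estimates in each direction. Constants implicit in $\lesssim$ and $\asymp$ depend at most on $q$.

### 4.1. Distances between Barcodes

A matching pairs some bars of $D$ with distinct bars of $D'$. A pair $x,y$ costs $\|x-y\|_\infty$, and an unmatched bar $(b,d)$ costs $(d-b)/2$. For $1\le q\le\infty$, the distance $W_q=W_q(D,D')$ is the least $\ell_q$ norm of the list of costs. The case $q=\infty$ is the bottleneck distance, and we set $1/\infty=0$.

### 4.2. Wasserstein Stability

**Theorem 4.1 (Stability).** *Let $D,D'$ be any finite barcodes in $[0,1]$.*

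*(i) We have*
$$\|v-v'\|_2\le2\sqrt{N+2}\;W_1 .$$
*For every $N=2^n\ge2$, no smaller constant is valid.*

*(ii) We have*
$$\|v-v'\|_2\le4\sqrt{N\|v\|_2}\;W_2+4N\,W_2^2,$$
*with equality for some pairs of distinct nonempty barcodes. For $q>2$, the map $v$ on the space of all finite barcodes is nowhere continuous for $W_q$.*

*(iii) If no point lies in more than $\beta$ bars of either barcode, then $\|v-v'\|_2^2\le4\beta W_1$.*

*Proof.* Given in Appendix A. □

With a bound on the number of bars, these estimates give the optimal form of (1).

**Corollary 1.** *Let $L\ge1$ be an integer, $1\le q\le\infty$, $\delta>0$ and $e=\delta L^{-1/q}$. Up to absolute constants,*
$$\sup\{\|v-v'\|_2:\ |D|,|D'|\le L,\ W_q\le\delta\}\asymp L\min\{\sqrt N\,e,\ \sqrt e,\ 1\}.$$

*Proof.* Given in Appendix B. □

### 4.3. Inverse Stability

For an integer $L\ge1$, define the inverse modulus
$$\Omega_q(\varepsilon)=\sup\{W_q(D,D'):\ |D|,|D'|\le L,\ \|v-v'\|_2\le\varepsilon\}.$$
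Since $0\le F_D\le L$, only $0\le\varepsilon\le L$ needs to be considered.

**Theorem 4.2 (Inverse stability).** *Let $N=2^n\ge2$, $L\ge1$ and $1\le q\le\infty$. Put $p=\min\{q,2\}$ and $\Lambda=L/N$. If $q\ne3/2$, then for $0\le\varepsilon\le1$,*
$$\Omega_q(\varepsilon)\asymp\frac{L^{1/q}}N+L^{1/p-1/2}\,\varepsilon+\min\Big\{(\Lambda\varepsilon^2)^{1/3},\ (\Lambda^{2-p}\varepsilon)^{1/p}\Big\}, \tag{3}$$
*and for $1\le\varepsilon\le L$,*
$$\Omega_q(\varepsilon)\asymp\frac{L^{1/q}}N+L^{1/p-1/2}\,\varepsilon^{1/\max\{q,2\}}. \tag{4}$$
*If $q=3/2$, then (4) and the lower bound in (3) still hold, and the upper bound in (3) holds with an extra factor $(\log 2L)^{2/3}$.*

*Proof.* Appendix C gives the upper bounds and Appendix D the lower bounds. □

We write $G$ for the last term of (3). For $q\le3/2$ it is absorbed by the other two, because then
$$(\Lambda\varepsilon^2)^{1/3}\le(L^{1/q}/N)^{1/3}\,(L^{1/q-1/2}\varepsilon)^{2/3}. \tag{5}$$
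For every $q>3/2$ it is needed. Indeed, at $\varepsilon=\sqrt L/N$ with $L\le N$, it equals $L^{2/3}/N$, while the other terms are at most $L^{1/p}/N$.

**Corollary 2.** *There is an absolute constant $c>0$ such that barcodes in $[0,1]$ with at most $L$ bars satisfy*
$$\frac{c\,W_1}{\sqrt L}-\frac{\sqrt L}{N}\ \le\ \|v-v'\|_2\ \le\ 2\sqrt{N+2}\;W_1 .$$
*For $0<\varepsilon\le1$,*
$$\Omega_\infty(\varepsilon)\asymp\frac1N+\begin{cases}\varepsilon,& L\le N\varepsilon,\\ (L\varepsilon^2/N)^{1/3},& N\varepsilon\le L\le N/\sqrt\varepsilon,\\ \sqrt\varepsilon,& L\ge N/\sqrt\varepsilon .\end{cases}$$
*In particular, $W_\infty\lesssim 1/N+\|v-v'\|_2^{1/2}$ for all finite barcodes in $[0,1]$.*

*Proof.* For the first statement, combine Theorem 4.2 at $q=1$ with (5) and Theorem 4.1(i). The second is (3) at $q=\infty$. The third follows from (3) and $W_\infty\le1$. □

## 5. Discussion and Conclusion

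At a fixed dyadic resolution, the Haar feature vector is Lipschitz for $W_1$ regardless of the number of bars. Equal vectors force a bottleneck distance of order at most $1/N$. Refining the grid improves this resolution and raises the Lipschitz constant like $\sqrt N$.

Corollary 2 also shows how the resolution should be chosen for large barcodes. For vectors within $\varepsilon\le1$ to guarantee a bottleneck distance $O(\varepsilon)$, it suffices that $N\ge L/\varepsilon$, and for small $\varepsilon$ this order is necessary.

One case remains open. We do not know whether the logarithm at $q=3/2$ can be removed.

## Appendix A: Proof of Theorem 4.1

Given a matching, pair each unmatched bar with the degenerate bar at its midpoint, for which $a=0$. The matching becomes a list of pairs $(x_i,y_i)$ with costs $e_i=\|x_i-y_i\|_\infty$. The operator $P$ contracts $L^1$, and $\|g\|_2\le\sqrt N\|g\|_1$ when $g$ is constant on cells. Hence
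$$\|a_{x_i}-a_{y_i}\|_1\le2e_i,\qquad\|a_{x_i}-a_{y_i}\|_2\le2\sqrt N\,e_i. \tag{6}$$

*(i)* Move $(b,d)$ linearly from $x_i$ to $y_i$ in unit time, and write $e=e_i$. Then $a=a_{(b,d)}$ is continuous and piecewise affine in time. At almost every time,
$$\dot a=N\big(\dot d\,\mathbf 1_{C(d)}-\dot b\,\mathbf 1_{C(b)}\big),\qquad|\dot b|,|\dot d|\le e,$$
and
$$\|\dot a\otimes a+a\otimes\dot a\|_2^2=2\|a\|_2^2\|\dot a\|_2^2+2\langle a,\dot a\rangle^2. \tag{7}$$

*Case 1: $C(b)\ne C(d)$.* Since $0\le a\le1$, we have $\|a\|_2\le1$ and $|\langle a,\dot a\rangle|\le2e$. Also $\|\dot a\|_2^2\le2Ne^2$. So (7) is at most $(4N+8)e^2$.

*Case 2: $C(b)=C(d)$.* Now $\|a\|_2^2\le1/N$ and $\|\dot a\|_2^2\le4Ne^2$. So (7) is at most $16e^2\le(4N+8)e^2$.

Integrating in time, summing over an optimal matching and using (2) proves the inequality.

For sharpness, take $D=\{(0,1)\}$ and $D'=\{(e,1-e)\}$ with $0<e<h$, so that $W_1=e$. Put $\theta=Ne$. The function $F_D-F_{D'}$ equals $2\theta-\theta^2$ on the four corner squares of the grid, $\theta$ on the other $4(N-2)$ boundary squares, and $0$ elsewhere. Thus
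$$\|v-v'\|_2^2/e^2=4\big(N-2+(2-\theta)^2\big)\longrightarrow4(N+2)\qquad(e\to0).$$

*(ii)* Take a $W_2$-optimal matching with $m$ pairs. Let $A,A':\mathbb R^m\to L^2[0,1]$ have columns $a_{x_i}$ and $a_{y_i}$, and let $E=A'-A$. The integral kernel of $AA^*$ is $F_D$. In operator and Hilbert–Schmidt norms, therefore,
$$\|A\|_{\rm op}^2\le\|AA^*\|_{\rm HS}=\|v\|_2 .$$
By (6), $\|E\|_{\rm HS}\le2\sqrt N\,W_2$. The inequality follows from
$$\|v-v'\|_2=\|AE^*+EA^*+EE^*\|_{\rm HS}\le2\|A\|_{\rm op}\|E\|_{\rm HS}+\|E\|_{\rm HS}^2 .$$

For equality, take one bar of length $\ell$ and extend it by $e$ at both ends, all within one cell. Then $W_2=e$, $\|v\|_2=N\ell^2$ and $\|v-v'\|_2=4N\ell e+4Ne^2$.

Finally, add $m\ge N^2$ copies of $(0,m^{-1/2})$ to any barcode. The vector moves by exactly $N$. The barcode moves by at most $m^{1/q-1/2}/2$ in $W_q$, which tends to $0$ when $q>2$.

*(iii)* Both $F_D$ and $F_{D'}$ take values in $[0,\beta]$, so $\|F_D-F_{D'}\|_\infty\le\beta$. By (6) and $\|a_x\|_1\le1$, an optimal matching gives
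$$\|F_D-F_{D'}\|_1\le\sum_i2\|a_{x_i}-a_{y_i}\|_1\le4W_1 .$$
The product of these two bounds dominates $\|F_D-F_{D'}\|_2^2$. □

## Appendix B: Proof of Corollary 1

A matching has at most $2L$ costs, so $W_1\le(2L)^{1-1/q}\delta\le2Le$. The upper bound follows from Theorem 4.1(i), from (iii) with $\beta=L$, and from $\|v-v'\|_2\le L$.

For the lower bound, let $s=\min\{e,1/2\}$. Compare $L$ copies of $(0,1)$ with $L$ copies of $x=(s,1)$. Then $W_q\le\delta$. Pointwise,
$$1-a_x\otimes a_x\ge1\otimes(1-a_x)\ge0 .$$
The function $1-a_x$ has integral $s$ and support of length at most $s+h$. By Cauchy–Schwarz, $\|v-v'\|_2\ge Ls/\sqrt{s+h}$, which has the required order. □

## Appendix C: Proof of Theorem 4.2, Upper Bounds

Fix $D,D'$ with at most $L$ bars and $\|v-v'\|_2\le\varepsilon$. We encode their difference as a signed measure $\sigma$. Lemmas 1 and 2 bound its integrals against smooth functions, and Lemma 3 supplies a function whose integral is large.

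For $s\in[0,1]$, let $\pi_s$ be the probability measure on the two endpoints of $C(s)$ that has mean $s$. The distribution function of $\pi_b-\pi_d$ equals $a_{(b,d)}$, extended by zero, almost everywhere. Put
$$\sigma=\sum_{(b,d)\in D}(\pi_b-\pi_d)\otimes(\pi_b-\pi_d)-\sum_{(b,d)\in D'}(\pi_b-\pi_d)\otimes(\pi_b-\pi_d).$$
Then $f(z)=\sigma\big((-\infty,z_1]\times(-\infty,z_2]\big)$ equals $F_D-F_{D'}$, extended by zero, almost everywhere. In particular $\|f\|_1\le\|f\|_2\le\varepsilon$.

Expanding the products writes $\sigma$ as a sum, with signs $\pm1$, of at most $8L$ probability measures. Each is carried by one closed grid square. Define
$$K(t)=\varepsilon\min\{1,\ \varepsilon+\sqrt{\Lambda t}\}.$$

**Lemma 1.** *Let $t\ge h$ and $R=(0,\alpha]\times(0,\gamma]$ with $0<\alpha,\gamma\le t$. Then*
$$\int_{\mathbb R^2}|\sigma(z+R)|\,dz\le32K(t).$$

*Proof.* The function $g(z)=\sigma(z+R)$ is an alternating sum of four translates of $f$. So $\|g\|_1\le4\varepsilon$ and $\|g\|_2\le4\varepsilon$.

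Let $Z$ be the set of $z$ for which the boundary of $z+R$ meets one of the at most $8L$ squares. A given side meets a given square for a set of $z$ of area at most $h(t+h)\le2ht$. Hence $|Z|\le64\Lambda t$.

For $z\notin Z$, each of the probability measures gives $z+R$ mass $0$ or $1$. So $g(z)$ is an integer, and $|g(z)|\le g(z)^2$. Therefore
$$\|g\|_1\le\|g\|_2^2+|Z|^{1/2}\|g\|_2\le16\varepsilon^2+32\varepsilon\sqrt{\Lambda t}.$$
Together with $\|g\|_1\le4\varepsilon$, this proves the lemma. □

**Lemma 2.** *Let $t\ge h$, and let $u$ be smooth on $\mathbb R^2$ with $|u|\le At^2$ and $\|\nabla^2u\|\le A$. Then $|\int u\,d\sigma|\lesssim AK(t)$.*

*Proof.* Taylor's formula gives $|\nabla u|\lesssim At$. Fix $\chi\in C_c^\infty((0,1)^2)$ with integral $1$, and set $u^z(w)=u(w)\chi((w-z)/t)$. Then
$$u=t^{-2}\int u^z\,dz,\qquad|\partial_1\partial_2u^z|\lesssim A .$$
The value $u^z(w)$ is the integral of $\partial_1\partial_2u^z$ over the quadrant above and to the right of $w$. Since $u^z$ is supported in $z+(0,t)^2$, Fubini's theorem gives
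$$\int u^z\,d\sigma=\int_0^t\!\!\int_0^t\partial_1\partial_2u^z\big(z+(\alpha,\gamma)\big)\;\sigma\big(z+(0,\alpha]\times(0,\gamma]\big)\,d\alpha\,d\gamma .$$
Take absolute values, integrate in $z$, apply Lemma 1 and divide by $t^2$. □

We next discount displacements below the grid size. For $x=(b,d)$, let $Q_x$ be the closure of $C(b)\times C(d)$, and let $H=\{z:z_2\le z_1+h\}$. Using Euclidean distance, define the *reduced costs* of a pair and of an unmatched bar by
$$c_{xy}=\operatorname{dist}(Q_x,Q_y),\qquad c_x=\operatorname{dist}(Q_x,H).$$
They are at most $\sqrt2$, and each true cost exceeds its reduced cost by at most $2h$. So for any matching, with list of reduced costs $\mathbf c$,
$$W_q\le2h(2L)^{1/q}+\|\mathbf c\|_q. \tag{8}$$

Recall that $p=\min\{q,2\}$. Let $T$ be the minimum of $\|\mathbf c\|_p$ over all matchings. Write $\Delta_wu(z)=u(z+w)+u(z-w)-2u(z)$.

**Lemma 3.** *There is a continuous $u:\mathbb R^2\to\mathbb R$ such that*
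$$|u|\le T^p,\qquad|\Delta_wu|\le4|w|^p\ \text{ for all }w,\qquad-\int u\,d\sigma\ge T^p .$$

*Proof.* Replace every reduced cost $c$ by $\bar c=\min\{c,T\}^p$. The least total of these costs over matchings is $T^p$. Indeed, a matching either contains a term equal to $T^p$ or has total $\|\mathbf c\|_p^p\ge T^p$, and a matching attaining $T$ has total $T^p$.

Below, $x$ ranges over $D$ and $y$ over $D'$, with multiplicity. Matchings are the vertices of the bipartite matching polytope
$$\lambda\ge0,\qquad\lambda_x+\sum_y\lambda_{xy}=1,\qquad\lambda_y+\sum_x\lambda_{xy}=1 .$$
Linear programming duality therefore gives numbers $\phi_x,\psi_y$ with
$$\phi_x-\psi_y\le\bar c_{xy},\quad\phi_x\le\bar c_x,\quad-\psi_y\le\bar c_y,\quad\sum_x\phi_x-\sum_y\psi_y=T^p. \tag{9}$$
Define
$$u_-(z)=\max\Big\{-T^p,\ -2\operatorname{dist}(z,H)^p,\ \max_x\big(\phi_x-2\operatorname{dist}(z,Q_x)^p\big)\Big\},$$
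$$u_+(z)=\min\Big\{T^p,\ 2\operatorname{dist}(z,H)^p,\ \min_y\big(\psi_y+2\operatorname{dist}(z,Q_y)^p\big)\Big\}.$$
For any sets $X,Y$ we have $\operatorname{dist}(X,Y)^p\le2\operatorname{dist}(z,X)^p+2\operatorname{dist}(z,Y)^p$. With (9) and $\bar c\le T^p$, this shows that every term of the maximum is at most every term of the minimum. Thus $u_-\le u_+$.

Since $p\le2$, concavity and the parallelogram law give
$$|z+w|^p+|z-w|^p\le2(|z|^2+|w|^2)^{p/2}\le2|z|^p+2|w|^p .$$
Upper bounds on $\Delta_w$ pass to infima, and lower bounds pass to suprema. Hence $\Delta_wu_+\le4|w|^p$ and $\Delta_wu_-\ge-4|w|^p$. Because of the cutoff at $-T^p$, the function $u_-$ is Lipschitz, say with constant $\ell$.

Consider the class of $\ell$-Lipschitz functions $g\le u_+$ with $\Delta_wg\ge-4|w|^p$ for all $w$. It contains $u_-$, and it contains its own supremum, which we call $u$. For fixed $w$, the function
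$$z\longmapsto\tfrac12\big(u(z+w)+u(z-w)\big)-2|w|^p$$
is also in the class. Indeed, averaging translates preserves the Lipschitz and second-difference conditions, and the function lies below $u_+$ because $\Delta_wu_+\le4|w|^p$. It is therefore at most $u$, which says that $\Delta_wu\le4|w|^p$.

From $u_-\le u\le u_+$ we obtain $|u|\le T^p$. We also obtain $u=0$ on $H$, $u\ge\phi_x$ on $Q_x$, and $u\le\psi_y$ on $Q_y$. The measures $\pi_b\otimes\pi_b$, $\pi_d\otimes\pi_d$ and $\pi_d\otimes\pi_b$ are carried by $H$, while $\pi_b\otimes\pi_d$ is carried by $Q_{(b,d)}$. So $-\int u\,d\sigma\ge\sum\phi_x-\sum\psi_y=T^p$. □

**Proof of the upper bounds.** Take $u$ from Lemma 3. Let $\rho$ be a smooth even probability density supported in the unit disc, and let $u_t(z)=\int u(z+tw)\rho(w)\,dw$. Since $\nabla^2\rho$ is even and has integral zero,
$$u_t-u=\frac12\int(\Delta_{tw}u)\,\rho(w)\,dw,\qquad\nabla^2u_t=\frac1{2t^2}\int(\Delta_{tw}u)\,\nabla^2\rho(w)\,dw .$$
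It follows that
$$|u_t|\le T^p,\qquad|u_t-u|\le2t^p,\qquad\|\nabla^2u_t\|\lesssim t^{p-2}. \tag{10}$$

*Case 1: $q\ge2$, so $p=2$.* If $T\ge h$, apply Lemma 2 at scale $T$ to $u_s$ and let $s\to0$. This gives $T^2\lesssim K(T)$, that is,
$$T^2\lesssim\varepsilon\qquad\text{and}\qquad T^2\lesssim\varepsilon^2+\varepsilon\sqrt{\Lambda T}.$$
Whether or not $T\ge h$, we conclude that
$$T\lesssim h+\min\{\sqrt\varepsilon,\ \varepsilon+(\Lambda\varepsilon^2)^{1/3}\}.$$
Use (8) with a matching attaining $T$. For $\varepsilon\le1$, the inequality $\|\mathbf c\|_q\le T$ gives the upper bound in (3). For $\varepsilon\ge1$, the inequality $\|\mathbf c\|_q\le\|\mathbf c\|_\infty^{1-2/q}T^{2/q}\lesssim\varepsilon^{1/q}$ gives the upper bound in (4).

*Case 2: $q<2$, so $p=q$.* Put
$$t_0=h+\min\{\varepsilon,\sqrt\varepsilon\}/\sqrt L .$$
Then $L^{1/q}t_0$ is the sum of the first two terms of (3) if $\varepsilon\le1$, and is the right side of (4) if $\varepsilon\ge1$. By (8) it suffices to bound $T$, and we may assume $T>t_0$.

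Let $t_j=2^jt_0$, and let $J$ be least with $t_J\ge T$. Decompose
$$u=(u-u_{t_0})+\sum_{j=0}^{J-1}(u_{t_j}-u_{t_{j+1}})+u_{t_J}.$$
The first term contributes at most $16Lt_0^q$ to $|\int u\,d\sigma|$, because $\sigma$ has total variation at most $8L$. By (10), Lemma 2 applies to the remaining terms at the scales $t_0,\dots,t_J$, with $A\lesssim t_j^{q-2}$. Thus
$$T^q\lesssim Lt_0^q+\sum_{j=0}^Jt_j^{q-2}K(t_j).$$

If $\varepsilon\ge1$, then $K(t_j)=\varepsilon\le Lt_0^2$. The sum is geometric, so $T^q\lesssim Lt_0^q$, as (4) requires.

If $\varepsilon\le1$, then $\varepsilon^2\le Lt_0^2$, and the same summation gives
$$T^q\lesssim Lt_0^q+\Sigma,\qquad\Sigma=\varepsilon\sum_{j=0}^Jt_j^{q-2}\min\{1,\sqrt{\Lambda t_j}\}.$$
Note that $\varepsilon\sqrt\Lambda\le Lt_0^{3/2}$. There are three ranges of $q$.

- For $q<3/2$, we have $\Sigma\le\varepsilon\sqrt\Lambda\sum_jt_j^{q-3/2}\lesssim Lt_0^q$.
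- For $3/2<q<2$, the same sum is governed by its last term, so $\Sigma\lesssim\varepsilon\sqrt\Lambda\,T^{q-3/2}$. Splitting $\Sigma$ at $t_j=1/\Lambda$ also gives $\Sigma\lesssim\varepsilon\Lambda^{2-q}$. Either $T^q\lesssim Lt_0^q$ or $T^q\lesssim\Sigma$, and in the latter case these two bounds give $T\lesssim G$.
- For $q=3/2$, we have $\Sigma\le(J+1)Lt_0^{3/2}$. So $X=T/t_0>1$ satisfies $X^{3/2}\lesssim L\log(2X)$. This first gives $X\lesssim L$ and then $X\lesssim(L\log2L)^{2/3}$.

All the upper bounds follow. □

## Appendix D: Proof of Theorem 4.2, Lower Bounds

It suffices to attain each term separately. Let $U=[0,\frac14]\times[\frac34,1]$. Leaving a bar of $U$ unmatched costs at least $1/4$.

For a rectangle $R=[b,b']\times[d,d']\subset U$, let $R^*$ be its reflection in the diagonal. The extended PRFs of its four corners satisfy, almost everywhere,
$$\widetilde r_{(b,d')}+\widetilde r_{(b',d)}-\widetilde r_{(b,d)}-\widetilde r_{(b',d')}=\mathbf 1_R+\mathbf 1_{R^*}. \tag{11}$$
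Indeed, for $z_1\le z_2$ the left side is $(\mathbf 1_{b\le z_1}-\mathbf 1_{b'\le z_1})(\mathbf 1_{z_2\le d'}-\mathbf 1_{z_2\le d})$. We call the upper left and lower right corners *positive*, and the other two *negative*.

The term $G$ needs two lemmas. The first shows that ordinary bars can imitate fractional multiplicities exactly. We write $v(x)$ for the vector of the single bar $x$.

**Lemma 4.** *Let $\Gamma\subset U$ be a connected union of $E$ edges of the grid $h\mathbb Z^2$, and let $\mu$ be a probability measure on its vertices. There are barcodes $X,Y$ on $\Gamma$ with $|X|=|Y|+1\le E+1$ and*
$$v(X)-v(Y)=\sum_z\mu(z)\,v(z).$$

*Proof.* Choose a spanning tree with root $o$. For an edge from a parent $z$ to a child $z'$, let $\theta\in[0,1]$ be the mass of the subtree rooted at $z'$. Telescoping along paths from $o$ gives
$$\sum_z\mu(z)v(z)=v(o)+\sum_{\text{edges}}\theta\,\big(v(z')-v(z)\big).$$
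Along a grid edge, $a_x$ is affine in $x$. So $g(s)=v(z+s(z'-z))$ is a polynomial of degree at most two on $[0,1]$, and therefore
$$g\big(\tfrac{1+\theta}2\big)-g\big(\tfrac{1-\theta}2\big)=\theta\,\big(g(1)-g(0)\big).$$
Put $o$ in $X$. On each tree edge, put the point with parameter $(1+\theta)/2$ in $X$ and the point with parameter $(1-\theta)/2$ in $Y$. □

**Lemma 5.** *Let $M,\nu$ be positive integers, $k=\nu^2$, and $t$ a positive integer multiple of $h$. Suppose $28Mkt\le\Lambda$ and $576Mkt^2\le1$. Then there are barcodes with at most $L$ bars such that*
$$\|v-v'\|_2^2=2Mt^2/k,\qquad W_q\ge M^{1/q}t .$$

*Proof.* For $1\le i\le\nu$ and $0\le j<\nu$, consider the $k$ squares $[2i-1,2i]\times[3j,3j+1]$ and the two combs
$$S=\big(\{0\}\times[2,3\nu-1]\big)\cup\bigcup_j\big([0,2\nu-1]\times\{3j+2\}\big)\cup\bigcup_{i,j}\big(\{2i-1\}\times[3j+1,3j+2]\big),$$
$$S'=\big(\{2\nu\}\times[0,3\nu-2]\big)\cup\bigcup_j\big([1,2\nu]\times\{3j\}\big)\cup\bigcup_{i,j}\big(\{2i\}\times[3j,3j+1]\big).$$
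Each comb is connected, lies in $[0,3\nu-1]^2$ and has length at most $6k$. They are disjoint unions of edges of $\mathbb Z^2$, so their $\ell_\infty$ distance is at least $1$. The upper left corner of every square lies on $S$, and its other three corners lie on $S'$.

Scale this configuration by $t$. Place $M$ copies in a square array of period $3\nu t$ whose upper left corner is $(0,1)$. The array has side $3\nu t\lceil\sqrt M\rceil\le6t\sqrt{Mk}\le1/4$, so it lies in $U$. The $2M$ combs follow the grid $h\mathbb Z^2$ and are pairwise at least $t$ apart.

In each copy, and for each of the four types of corner, apply Lemma 4 to the uniform measure on the $k$ corners of that type, using the comb that contains them. For a positive type, add $X$ to $D$ and $Y$ to $D'$. For a negative type, do the reverse. Each barcode receives at most
$$4M(6kt/h+1)\le28Mkt/h\le L$$
bars.

The $Mk$ squares $R$ are disjoint unions of grid squares. So (11) and Lemma 4 give
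$$F_D-F_{D'}=\frac1k\sum_R(\mathbf 1_R+\mathbf 1_{R^*}),$$
whose squared norm is $2Mt^2/k$.

Each copy of $S$ carries one more bar of $D$ than of $D'$. In any matching, some bar of $D$ on that copy is therefore unmatched or matched outside it, at cost at least $t$. There are $M$ copies, so $W_q\ge M^{1/q}t$. □

**Proof of the lower bounds.**

*The first term of (3) and (4).* Compare $L$ copies of $(0,h/2)$ with $L$ copies of $(h/2,h)$. The vectors coincide, and every bar of the first barcode costs at least $h/4$. Hence $\Omega_q(0)\ge L^{1/q}h/4$. From now on, $\varepsilon>0$.

*The second term, for $q\ge2$.* If $\varepsilon\le1$, compare the bar $(0,\varepsilon)$ with the empty barcode. Then $\|v-v'\|_2\le\varepsilon$ by (2), and $W_q=\varepsilon/2$. If $\varepsilon\ge1$, compare $\lfloor\varepsilon\rfloor$ copies of $(0,1)$ with the empty barcode. Then $\|v-v'\|_2=\lfloor\varepsilon\rfloor$ and $W_q=\lfloor\varepsilon\rfloor^{1/q}/2$.

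*The second term, for $q<2$.* Suppose first that $\varepsilon\le1$. For $L=1$, the single bar above suffices. For $L\ge2$, let $M=\lfloor L/2\rfloor$ and $t=\varepsilon/(16\sqrt M)$. Place $M$ squares of side $t$ in $U$, in an array of period $2t$. Let $D$ consist of their positive corners and $D'$ of their negative corners. By (2) and (11), $\|v-v'\|_2\le t\sqrt{2M}\le\varepsilon$. Every bar of $D$ costs at least $t$, so
$$W_q\ge(2M)^{1/q}t\gtrsim L^{1/q-1/2}\varepsilon .$$

For $\varepsilon\ge1$, let $m=\lfloor\varepsilon\rfloor$. Take the example just constructed for distance $1$ and $\lfloor L/m\rfloor$ bars, and repeat every bar $m$ times. The vectors are then within $m\le\varepsilon$. The costs were bounded bar by bar, so
$$W_q\gtrsim m^{1/q}\lfloor L/m\rfloor^{1/q-1/2}\asymp L^{1/q-1/2}\sqrt\varepsilon .$$

*The term $G$.* Let $\varepsilon\le1$. If $\Lambda<\varepsilon$, then $G\le\varepsilon$ and the second term suffices. Otherwise choose real parameters as follows.

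| Range | $m$ | $\kappa$ | $\tau$ |
|---|---|---|---|
| $\Lambda^2\varepsilon\le1$ | $1$ | $(\Lambda/\varepsilon)^{2/3}$ | $(\Lambda\varepsilon^2)^{1/3}$ |
| $\Lambda^2\varepsilon>1,\ q\ge2$ | $1$ | $1/\varepsilon$ | $\sqrt\varepsilon$ |
| $\Lambda^2\varepsilon>1,\ q<2$ | $\Lambda^2\varepsilon$ | $1/\varepsilon$ | $1/\Lambda$ |

In every row,
$$m,\kappa\ge1,\quad m\kappa\tau\le\Lambda,\quad m\kappa\tau^2\le1,\quad m\tau^2/\kappa=\varepsilon^2,\quad m^{1/q}\tau\ge G .$$

If $\tau<28h$, then $m\tau\le Lh$ gives
$$G\le(m\tau)^{1/q}\tau^{1-1/q}\le28L^{1/q}h,$$
and the first term suffices.

If $\tau\ge28h$, set
$$M=\lfloor m\rfloor,\qquad k=\lfloor\sqrt\kappa\rfloor^2,\qquad t=h\Big\lfloor\frac{\tau}{28h}\Big\rfloor .$$
Then $m/2\le M\le m$, $\kappa/4\le k\le\kappa$ and $\tau/56\le t\le\tau/28$. The hypotheses of Lemma 5 hold, and it yields barcodes with
$$\|v-v'\|_2^2\le\frac{8}{28^2}\,\varepsilon^2\le\varepsilon^2,\qquad W_q\ge\frac{m^{1/q}\tau}{112}\ge\frac G{112}.$$
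This completes the proof of Theorem 4.2. □
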